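# Sharp Pointwise Adaptive Estimation for a Regression Model with Gaussian Multiplicative Noise and Heavy-Tailed Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $r=f^2$ at an interior point in the model $Y=f(X)U+V$, where $X$ is uniform, $U$ is standard Gaussian and $r$ has local Hölder smoothness $s>0$. The independent noise $V$ has an unknown law, a known second moment and a bounded moment of order $q>2$. The minimax rate is shown to be $n^{-s/(2s+1)}+n^{-(1-2/q)}$. We then construct a nonlinear estimator which uses $q$, but neither $s$, the Hölder constant nor the law of $V$. If $q\le(4s+2)/(s+1)$, it attains the minimax rate. Otherwise it attains the rate $(\ln n/n)^{s/(2s+1)}$, with the smallest constant possible for an estimator that adapts to every $s$. This constant is determined by the Fisher information of the unknown law, and it also depends on $q$ when $q<4$.

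## 1. Introduction

In the standard regression model $Y_i=f(X_i)+\varepsilon_i$ with Gaussian errors, an $s$-smooth function can be estimated at a point with error of order $n^{-s/(2s+1)}$. Lepski [1] and Brown and Low [2] showed that a logarithmic factor must be paid when $s$ is unknown. For Gaussian white noise, exact adaptive constants were found by Lepski and Spokoiny [3] and by Klemelä and Tsybakov [4].

Much less is known for the model

$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

in which the triples $(X_i,U_i,V_i)$ are independent and identically distributed, the pairs $(X_i,Y_i)$ are observed, and the target is $r=f^2$. Chesneau et al. [5] bounded the integrated risk of wavelet estimators under fourth moment conditions and left their optimality open. Benhaddou [6] studied Laguerre estimators.

The closest work is that of Kou, Huang and Guo [7]. For uniform $X_i$, Gaussian $U_i$ and known $\mathbb E[V_1^2]$, their Theorem 2 bounds the pointwise $L^p$ risk of an adaptive estimator by a multiple of

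$$(\ln n)^{1-1/p}(\ln n/n)^{s/(2s+1)}.$$

They also assume that $Y_i$ is bounded. When $U_i$ is Gaussian and independent of $(X_i,V_i)$, this forces $f=0$ almost everywhere.

For light-tailed noise the first logarithm is not expected to be necessary. It is absent from the bounds of Cai and Wang [8] for variance functions under fixed design; see also Shen et al. [9] for minimax rates under random design and fourth moments. These methods smooth quadratic functions of the responses. If $V_i$ has only $q<4$ moments, the usual balance between the bias $h^s$ and the stochastic error $(nh)^{-(1-2/q)}$ of such a method loses a power of $n$.

We keep the Gaussian assumption of [7] and replace boundedness by $\mathbb E|V_1|^q\le M$ with $q>2$. Put

$$a=\frac{s}{2s+1},\qquad \gamma_q=\min\Big\{\frac12,\,1-\frac2q\Big\}.$$

Given $p$, $q$, $\mathbb E[V_1^2]$ and a neighborhood on which $r$ is smooth, one estimator has, for every $s>0$ and every Hölder constant $L$, risk at most

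$$\begin{cases}(1+o(1))\,\omega_sL^{\frac1{2s+1}}\Big(\dfrac{2p(\gamma_q-a)\ln n}{nI_*}\Big)^{a},& q>\dfrac{4s+2}{s+1},\\[3mm] Cn^{-(1-2/q)},& q\le\dfrac{4s+2}{s+1}.\end{cases}$$

Here $\omega_s$ is an optimal recovery constant and $I_*$ is a Fisher information. Both lines have matching lower bounds, in the sense of Theorem 3. To our knowledge, neither the moment threshold nor the exact constant was known for model (1).

The reason for the gain is that the difference between $r(x_0)$ and an average of $r$ can be recovered efficiently from bounded functions of $Y_i$. Squared responses are needed only for that one average.

Several tools are borrowed. Local characteristic functions are used for volatility by Jacod and Todorov [10] and by Bull [11], who also exploits that relative volatility is easier to estimate than its level. The efficiency of trigonometric moments goes back to Feuerverger and McDunnough [12]. Our score estimator uses a quadratic criterion like that of Cox [13], with sample splitting as in Bickel [14]. The choice of kernels follows [3,4] and the duality of Donoho [15]. The adaptation rule is a variant of Lepski's method and of the interval method of Goldenshluger and Nemirovski [16].

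## 2. Assumptions, Local Hölder Space and Fisher Information

We use the following assumptions.

- A1: $X_1\sim U(0,1)$.
- A2: $U_1\sim N(0,1)$ is independent of $(X_1,V_1)$.
- A3: $V_1$ is independent of $X_1$, $\mathbb E[V_1^2]=\sigma^2$ is known, and $\mathbb E|V_1|^q\le M$ for some $q>2$.
- A4: $V_i=g(X_i)$ for a known function $g$.

As in [5,7], there are two settings,

$$H1:=\{A1,A2,A3\},\qquad H2:=\{A1,A2,A4\}.$$

Subtracting $g(X_i)$ from $Y_i$ turns H2 into H1 with $V_1=0$ and $q=4$, so we treat H1 only. If $\sigma>1$, we divide the responses by $\sigma$ and multiply the estimator by $\sigma^2$. Our bounds are equivariant under this change, so we assume $\sigma\le1$. Then $\mathbb E\cos V_1\ge1/2$.

Let $\mathcal M_q$ be the set of laws $\mu$ of $V_1$ allowed by A3. It is weakly compact because $q>2$. Throughout, $\mathcal M$ is a nonempty weakly closed subset of $\mathcal M_q$, such as $\mathcal M_q$ itself or a single law.

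Write $s=N+\delta$ with $N\in\{0,1,\dots\}$ and $0<\delta\le1$. For an interval $J$ let

$$[u]_{s,J}=\sup_{x\ne y\in J}\frac{|u^{(N)}(x)-u^{(N)}(y)|}{|x-y|^\delta},\qquad [u]_s=[u]_{s,\mathbb R}.$$

Fix an interval $\Omega\subseteq[0,1]$ with $x_0$ in its interior, and constants $L,\theta>0$ and $B\ge\theta+L$. The local Hölder class $H^s$ consists of the measurable $r:[0,1]\to[0,\infty)$ with

$$[r]_{s,\Omega}\le L,\qquad r(x_0)\le\theta,\qquad \sup_\Omega r\le B.$$

By interpolation, the derivatives of $r$ up to order $N$ are uniformly bounded on $\Omega$. For $1\le p<\infty$, the risk is

$$R_n(\hat r;r,\mu)=\big\{\mathbb E|\hat r-r(x_0)|^p\big\}^{1/p},\qquad R_n(\hat r;H^s,\mathcal M)=\sup_{r\in H^s,\ \mu\in\mathcal M}R_n(\hat r;r,\mu).$$

The symbols $\lesssim$, $O$ and $o$ are uniform over $H^s\times\mathcal M$, and $x\sim y$ means $x\lesssim y\lesssim x$. We write $\tilde O(x)$ for a quantity bounded by $n^{o(1)}x$. We take $n$ large and put $A=\lceil\ln\ln n\rceil$.

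**Definition 1.** *A kernel of order $l$ is a bounded, compactly supported function $K$ such that $\int K\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $l$. For $l\ge N$ put*

$$b_s(K)=\sup\Big\{\Big|\int Ku-u(0)\Big|:[u]_s\le1\Big\}.$$

*Define also*

$$\omega_s=\sup\big\{|u(0)|:\ \|u\|_{L^2(\mathbb R)}\le1,\ [u+cx^{N+1}]_s\le1\text{ for some }c\in\mathbb R\big\}.$$

In $b_s(K)$ it suffices to constrain $u$ on an interval containing $0$ and the support of $K$, since $u^{(N)}$ can be extended by constants.

**Lemma 1.** *We have $0<\omega_s<\infty$, and the following hold for each $\varepsilon>0$.*

*(i) There are $\eta>0$ and a kernel $K$ of order $N+1$ with $\|K\|_2=1$ and $\eta^sb_s(K)+\eta^{-1/2}\le\omega_s+\varepsilon$. Moreover, $\limsup_{t\uparrow s}b_t(K)\le b_s(K)$.*

*(ii) There is a bounded $u$ with $\|u\|_2\le1$, $|u(0)|\ge\omega_s-\varepsilon$ and $[u+\pi]_s\le1$. Here $\pi(x)=cx^s$ with $0\le c\le1$ if $s$ is an even integer, and $\pi=0$ otherwise.*

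**Proof.** For $R\ge1$ let $\mathcal E_R$ be the set of $u\in C^N[-R,R]$ with $[u+cx^{N+1}]_{s,[-R,R]}\le1$ for some $c$. It is convex and symmetric, and contains all polynomials of degree at most $N+1$. Each $u\in\mathcal E_R$ can be written as

$$u=v-\pi,\qquad \deg\pi\le N+1,\quad [v]_{s,[-R,R]}\le1,\quad v(0)=\dots=v^{(N)}(0)=0.\tag{2}$$

Then $|v(x)|\le|x|^s$. Hence the coefficients of $\pi$, and in particular $u(0)$, are bounded by $C_s(1+\|u\|_{L^2[-1,1]})$. Thus $\omega_s<\infty$ and, by translation, every function admissible for $\omega_s$ is bounded. Positivity is clear.

(i) On $L^2[-R,R]$ define $\Psi_R(g)=\sup\{u(0):u\in\mathcal E_R,\ \|u-g\|_2\le1\}$. By (2) and the Arzelà–Ascoli theorem, near-maximizers for $\Psi_R(0)$ converge locally, along a subsequence $R\to\infty$, to a function admissible for $\omega_s$. So $\Psi_R(0)<\omega_s+\varepsilon$ for some $R$.

The function $\Psi_R$ is concave and bounded on the unit ball. It therefore has a supergradient $K$ at $0$, that is, $\Psi_R(g)\le\Psi_R(0)+\int Kg$ for all $g$. Minimizing over $\|g-u\|_2\le1$ gives

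$$u(0)-\int Ku\le\Psi_R(0)-\|K\|_2,\qquad u\in\mathcal E_R.$$

Applied to multiples of polynomials, this shows that $K$ reproduces polynomials of degree at most $N+1$. It also gives $b_s(K)+\|K\|_2<\omega_s+\varepsilon$.

We make $K$ bounded by truncating it and restoring its moments with a polynomial on $[-R,R]$. The change in $L^2$ is arbitrarily small. So is the change in $b_s$, because only functions with $|u(x)|\le|x|^s$ need be tested. Now replace $K$ by $\eta K(\eta\,\cdot)$ with $\eta=\|K\|_2^{-2}$.

For the last claim, take near-maximizers for $b_t(K)$ whose Taylor polynomials of degree $N$ at $0$ vanish. Along a subsequence $t\uparrow s$, they converge locally in $C^N$ to a function $u$ with $[u]_s\le1$.

(ii) Apply (2) on $\mathbb R$ to a near-maximizer $u$. As $u\in L^2(\mathbb R)$ and $|v(x)|\le|x|^s$, we get $c=0$ if $s<N+1$ and $|c|\le1$ if $s=N+1$. For odd $s$, replace $u$ by its even part. For even $s$, change the signs of $u$ and $c$ if necessary. □

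For $s\le1$ the extremal function is $(\omega_s-|x|^s)_+$, so $\omega_s=\{(s+1)(2s+1)/(4s^2)\}^{a}$.

Given $X_1=x$, the response has law $P_{r(x),\mu}$, where $P_{\vartheta,\mu}=N(0,\vartheta)*\mu$. For $\vartheta>0$ let $\varphi_\vartheta$ be the $N(0,\vartheta)$ density and $\varphi_{\vartheta,\mu}=\varphi_\vartheta*\mu$. Define

$$\ell_\vartheta=\partial_\vartheta\ln\varphi_{\vartheta,\mu},\qquad I(\vartheta,\mu)=\int\ell_\vartheta^2\,dP_{\vartheta,\mu},\qquad I_*=\inf_{\mu\in\mathcal M}I(\theta,\mu).$$

Let $F=\{k/l:k,l\in\mathbb Z,\ |k|\le A,\ 1\le l\le A\}$. Let $\mathcal T_n$ be the set of real functions $T(y)=\sum_{t\in F}d_te^{\mathrm ity}$ with $\sum_t|d_t|\le A$. For a law $P$ put

$$Q(T,P)=\int T''dP-\operatorname{Var}_P(T).$$

**Lemma 2.** *(i) $I(\cdot,\mu)$ is finite and continuous. For $1<\alpha\le2$, uniformly for $\vartheta$ in compact subsets of $(0,\infty)$,*

$$\int\varphi_{\vartheta+d,\mu}^{\alpha}\,\varphi_{\vartheta,\mu}^{1-\alpha}\le1+\frac{\alpha(\alpha-1)}2I(\vartheta,\mu)d^2+O(|d|^3),\qquad d\to0.$$

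*(ii) $I_*>0$, and $\sup_{T\in\mathcal T_n}Q(T,P_{\vartheta,\mu})\ge I_*-o(1)$ uniformly over $0\le\vartheta\le\theta$ and $\mu\in\mathcal M$.*

**Proof.** (i) Let $Y=\sqrt\vartheta U+V$. In $L^3$,

$$(\varphi_{\vartheta+d}/\varphi_\vartheta)(\sqrt\vartheta U)=1+d\,(U^2-1)/(2\vartheta)+O(d^2).$$

Conditioning on $Y$ gives $\varphi_{\vartheta+d,\mu}/\varphi_{\vartheta,\mu}=1+d\ell_\vartheta+O(d^2)$ in $L^3(P_{\vartheta,\mu})$, with $\ell_\vartheta$ bounded in that space. This ratio has mean one. The inequality now follows from $(1+x)^\alpha\le1+\alpha x+\alpha(\alpha-1)x^2/2+C|x|^3$ for $x\ge-1$.

By the Cauchy–Schwarz inequality, $\ell_\vartheta^2\varphi_{\vartheta,\mu}\le\{(\partial_\vartheta\varphi_\vartheta)^2/\varphi_\vartheta\}*\mu$. For $\vartheta$ in a compact set, this is at most $C\varphi_{\vartheta_1,\mu}$ for some larger $\vartheta_1$. Dominated convergence gives continuity.

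(ii) The heat equation $\partial_\vartheta\varphi_{\vartheta,\mu}=\varphi_{\vartheta,\mu}''/2$ yields

$$Q(T,P_{\theta,\mu})=2\operatorname{Cov}(T,\ell_\theta)-\operatorname{Var}(T)=I(\theta,\mu)-\operatorname{Var}(T-\ell_\theta).$$

Taking $T(y)=-\frac14e^{-\theta/2}\cos y$ gives $I_*\ge e^{-\theta}/16$.

By uniqueness of Fourier transforms, trigonometric polynomials with rational frequencies are dense in $L^2(P_{\theta,\mu})$. Hence, for $\varepsilon>0$, the increasing weakly open sets $\{\mu:\sup_{\mathcal T_n}Q(T,P_{\theta,\mu})>I_*-\varepsilon\}$ cover $\mathcal M$. Compactness settles the case $\vartheta=\theta$.

For $\vartheta<\theta$ and $T\in\mathcal T_n$, the function $T_1=T*\varphi_{\theta-\vartheta}$ lies in $\mathcal T_n$. Jensen's inequality gives $Q(T_1,P_{\vartheta,\mu})\ge Q(T,P_{\theta,\mu})$. □

## 3. Linear Kernel Estimator

The estimator of this section is linear in a transform of the responses. It has three ingredients.

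**The level.** Take $W=[x_0-w,x_0+w]\subseteq\Omega$, where $w$ is either fixed or equal to $1/\ln n$. The second choice needs no knowledge of $\Omega$. Let $\rho$ be the average of $r$ over $W$. Put $Z_i=Y_i^2\mathbf 1_{\{X_i\in W\}}$, let $Z^*$ be the $\lceil2p\rceil$-th largest of $Z_1,\dots,Z_n$, and set

$$\hat\rho=\frac1{2wn}\sum_{i=1}^n\min\{Z_i,Z^*\}-\sigma^2.$$

**The score and its centering.** Put $n_1=\lceil n/\ln n\rceil$ and $n_2=n-n_1$. Divide $W$ into $k_n=\lceil\sqrt n\rceil$ equal cells $J_l$, with $x_0\in J_{l_0}$. Define

$$\hat\chi_l(t)=\frac1{n_1|J_l|}\sum_{i\le n_1}e^{\mathrm itY_i}\mathbf 1_{\{X_i\in J_l\}},\qquad \hat z_l=-2\ln\operatorname{Re}\hat\chi_l(1).$$

Let $\hat P$ be the empirical law of the $Y_i$ with $i\le n_1$ and $X_i\in J_{l_0}$. Let $\hat T$ be a measurable maximizer of $Q(\cdot,\hat P)$ over $\mathcal T_n$. With $D=\frac12\int\hat T''d\hat P$ and $v=\operatorname{Var}_{\hat P}(\hat T)$, put

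$$S(y)=\frac{\hat T(y)-\int\hat T\,d\hat P}{D}=:\sum_{t\in F}c_te^{\mathrm ity},\qquad \tau^2=\frac{v+1/A}{D^2},$$

$$\hat\Delta=\frac1{k_n}\sum_{l=1}^{k_n}\Big[\hat z_{l_0}-\hat z_l-\sum_{t\in F}c_t\hat\chi_l(t)e^{t^2(\hat z_l-\hat z_{l_0})/2}\Big].$$

If a logarithm is undefined or $D\le0$, all estimators below are set to zero.

**The kernel.** For $(\ln n)^3/n\le h\le1/2$, define $s_h>0$ by $h^{2s_h+1}=(\ln n)^2/n$. Consider the kernels of order $\lceil s_h\rceil$ supported in $[-A,A]$ with $|K|\le A$ and $\|K\|_2\le1$. Let $K_h$ minimize $b_{s_h}$ among them, up to an error $1/A$. If there is no such kernel, put $K_h=0$.

Our linear estimator is

$$\hat r_h=\hat\rho+\hat\Delta+\frac1{n_2h}\sum_{i>n_1}K_h\Big(\frac{X_i-x_0}h\Big)S(Y_i).\tag{3}$$

Two standard inequalities [17] are used. In both, $\xi_1,\dots,\xi_n$ are independent, identically distributed and centered.

**Rosenthal's inequality.** For $p\ge2$, $\ \mathbb E|\sum_i\xi_i|^p\lesssim(n\mathbb E\xi_1^2)^{p/2}+n\mathbb E|\xi_1|^p$.

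**Bernstein's inequality.** If $|\xi_1|\le b$, then for $y>0$,

$$\mathbb P\Big(\Big|\frac1n\sum_i\xi_i\Big|>\sqrt{\frac{2y\,\mathbb E\xi_1^2}n}+\frac{by}{3n}\Big)\le2e^{-y}.$$

**Lemma 3.** *Under H1, $\{\mathbb E|\hat\rho-\rho|^p\}^{1/p}\lesssim w^{-1}n^{-\gamma_q}$.*

**Proof.** Put $q'=\min\{q,4\}/2\in(1,2]$ and $t=n^{1/q'}=n^{1-\gamma_q}$. We have $\mathbb EZ_1=2w(\rho+\sigma^2)$ and $\mathbb EZ_1^{q'}\lesssim1$. Hence $n\mathbb E(Z_1-t)_+\lesssim nt^{1-q'}=t$.

Let $p'=\max\{p,2\}$. By Rosenthal's inequality, the $p'$-th absolute central moment of $\sum_i\min\{Z_i,t\}$ is

$$\lesssim(nt^{2-q'})^{p'/2}+nt^{p'-q'}=2t^{p'}.$$

It remains to replace $t$ by $Z^*$. With $N_t=\#\{i:Z_i>t\}$,

$$\Big|\sum_i\min\{Z_i,Z^*\}-\sum_i\min\{Z_i,t\}\Big|\le2pt+Z^*N_t.$$

The binomial variable $N_t$ has bounded mean, and so bounded moments. For $x\ge1$,

$$\mathbb P(Z^*>xt)\le\{n\mathbb P(Z_1>xt)\}^{\lceil2p\rceil}\lesssim x^{-2pq'}.$$

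Thus $\|Z^*\|_{2p}\lesssim t$ and $\|Z^*N_t\|_p\lesssim t$. Dividing by $2wn$ ends the proof. □

Let $\mu^{\rm ft}$ be the characteristic function of $\mu$. Treating $S$ as fixed, define

$$\Lambda(\vartheta)=\sum_{t\in F}c_t\mu^{\rm ft}(t)e^{-t^2\vartheta/2}.$$

For $\vartheta\ge0$ we have $\Lambda(\vartheta)=\int S\,dP_{\vartheta,\mu}$ and $\Lambda'(\vartheta)=\frac12\int S''dP_{\vartheta,\mu}$.

**Lemma 4.** *Under H1 there is an event $\mathcal G$, determined by the first $n_1$ observations, such that $\mathbb P(\mathcal G^c)\le n^{-p}$ and the following hold on $\mathcal G$.*

*(i) $\sum_t|c_t|\lesssim A$, $\ A^{-7}\le\tau^2\le1/I_*+o(1)$, and $\Lambda'(r(x_0))=1+o(1)$.*

*(ii) $\int S^2dP_{r(x),\mu}\le\tau^2$ whenever $|x-x_0|\le n^{-1/(2s+2)}$.*

*(iii) $r(x_0)=\rho+\hat\Delta+\Lambda(r(x_0))+o(n^{-a})$.*

**Proof.** Put $\epsilon_n=n^{-\min\{s,1/2\}/2}$. Since $a<\min\{s,1/2\}$, we have $\tilde O(\epsilon_n^2)=o(n^{-a})$.

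Let $\chi(x,t)=\mu^{\rm ft}(t)e^{-t^2r(x)/2}$. The mean of $\hat\chi_l(t)$ is the average of $\chi(\cdot,t)$ over $J_l$. For $|t|\le2A$, this function oscillates by $\tilde O(\epsilon_n)$ on $J_l$. Apply Bernstein's inequality with $y=(\ln n)^2$ to real and imaginary parts. A union bound shows that, outside an event of probability $o(n^{-p})$,

$$\hat\chi_l(t)=\chi(x,t)+\tilde O(\epsilon_n)\qquad\text{for all }l,\ x\in J_l,\ t\in F+F.\tag{4}$$

We next show that averaging over the cells squares this error. Put $\kappa=-2\ln\mathbb E\cos V_1$. For $t\in F$ let $\Gamma(x)=(\chi(x,t),\operatorname{Re}\chi(x,1))$. Let $\Gamma_l$ be its average over $J_l$, and let $\hat\Gamma_l=(\hat\chi_l(t),\operatorname{Re}\hat\chi_l(1))$. Let $\Phi(\zeta,c)$ be either $-2\ln c$ or $\zeta c^{-t^2}$. Then $\Phi(\Gamma(x))$ equals $r(x)+\kappa$ or $\mu^{\rm ft}(t)e^{t^2\kappa/2}$, respectively.

Under (4), all these vectors lie in the convex set $\{|\zeta|\le2,\ e^{-B/2}/4\le c\le2\}$. On it, the first two derivatives of $\Phi$ are bounded by $e^{CA^2}=n^{o(1)}$. Expanding both $\Phi(\hat\Gamma_l)$ and $\Phi(\Gamma(x))$ about $\Gamma_l$ gives

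$$\Phi(\hat\Gamma_l)-\frac1{|J_l|}\int_{J_l}\Phi(\Gamma(x))\,dx=\nabla\Phi(\Gamma_l)(\hat\Gamma_l-\Gamma_l)+\tilde O(\epsilon_n^2).$$

The average over $l$ of the linear terms is a mean of $n_1$ independent, identically distributed, centered variables. These are bounded by $n^{o(1)}$, because $k_n|J_l|=2w$ and each $X_i$ lies in at most one cell. By Bernstein's inequality this average is $\tilde O(n^{-1/2})$ for all choices of $\Phi$ and $t$, outside an event of probability $o(n^{-p})$.

Let $\mathcal G$ be the complement of the two exceptional events. On $\mathcal G$, for all $t\in F$,

$$\frac1{k_n}\sum_l\hat z_l=\rho+\kappa+\tilde O(\epsilon_n^2),\qquad \frac1{k_n}\sum_l\hat\chi_l(t)e^{t^2\hat z_l/2}=\mu^{\rm ft}(t)e^{t^2\kappa/2}+\tilde O(\epsilon_n^2).\tag{5}$$

(i) By (4), the characteristic function $\hat\chi_{l_0}(t)/\hat\chi_{l_0}(0)$ of $\hat P$ equals $\chi(x_0,t)+\tilde O(\epsilon_n)$ on $F+F$. So $Q(T,\hat P)=Q(T,P_{r(x_0),\mu})+\tilde O(\epsilon_n)$ uniformly on $\mathcal T_n$. Lemma 2 then gives

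$$2D-v=Q(\hat T,\hat P)\ge I_*-o(1).$$

Hence $I_*/4\le D\le A^3/2$. Also $v/D^2\le1/(2D-v)$, since $(D-v)^2\ge0$. The bounds on $\sum_t|c_t|$ and $\tau^2$ follow. Since $\frac12\int S''d\hat P=1$, we further obtain, for each fixed $k$,

$$\Lambda'(r(x_0))=1+\tilde O(\epsilon_n),\qquad |\Lambda^{(k)}(\vartheta)|\lesssim A^{2k+1}\quad\text{for }\vartheta\ge-A^{-2}.\tag{6}$$

(ii) The frequencies of $S^2$ lie in $F+F$. Therefore

$$\int S^2dP_{r(x),\mu}=v/D^2+\tilde O\big(\epsilon_n+|x-x_0|^{\min\{s,1\}}\big).$$

The remainder is bounded by a negative power of $n$, whereas $\tau^2-v/D^2\ge A^{-7}$.

(iii) Put $\tilde r=\hat z_{l_0}-\kappa$. By (4), $\tilde r=r(x_0)+\tilde O(\epsilon_n)$. By (5),

$$\hat\Delta=\tilde r-\rho-\Lambda(\tilde r)+\tilde O(\epsilon_n^2).$$

By (6), $\Lambda(\tilde r)=\Lambda(r(x_0))+\tilde r-r(x_0)+\tilde O(\epsilon_n^2)$. Substituting proves the claim. □

Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on the first $n_1$ observations. Write the last term of (3) as $\Lambda(r(x_0))+\beta_h+\xi_h$, where $\beta_h$ is the conditional bias and $\mathbb E'\xi_h=0$. On $\mathcal G$,

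$$\hat r_h-r(x_0)=\beta_h+\xi_h+\zeta_n,\qquad \zeta_n=\hat\rho-\rho+o(n^{-a}),\tag{7}$$

and $\zeta_n$ does not depend on $h$. Put $\nu_h=\tau/\sqrt{n_2h}$.

**Lemma 5.** *Fix a kernel $K$ as in Lemma 1(i) and a constant $C_0$. On $\mathcal G$, uniformly over $(\ln n)^3/n\le h\le C_0(\ln n/n)^{1/(2s+1)}$,*

$$|\beta_h|\le(b_s(K)+o(1))Lh^s+o(n^{-a}),\tag{8}$$

$$\mathbb P'\big(|\xi_h|>\nu_h\{\sqrt{2y}+y(\ln n)^{-5/4}\}\big)\le2e^{-y},\qquad y>0.\tag{9}$$

**Proof.** In this range $s_h<s$, so $K$ competes in the definition of $K_h$. Moreover $Ah\le n^{-1/(2s+2)}$.

Let $\pi$ be the Taylor polynomial of $r$ at $x_0$ of degree $N$. For $|x-x_0|\le Ah$ we have $\pi(x)\ge-A^{-2}$. By (6) and the mean value theorem,

$$\Lambda(r(x))=\Lambda(\pi(x))+\Lambda'(r(x_0))(r-\pi)(x)+O\big(A^Ch^{s+\min\{s,1\}}\big).$$

The derivatives of $\Lambda\circ\pi$ up to order $N+2$ are $O(A^C)$ there. As $K_h$ has order $\lceil s_h\rceil\le N+1$, the first term contributes a bias $O(A^Ch^{s_h+1})=O(A^Cn^{-1/2}\ln n)$. Thus

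$$\beta_h=(1+o(1))\int K_h(x)(r-\pi)(x_0+hx)\,dx+o(n^{-a}).$$

If $h\le n^{-1/(2s+1)}/\ln n$, the integral is $O(A^Ch^s)=o(n^{-a})$.

Otherwise $0<s-s_h\lesssim\ln\ln n/\ln n$, and so $\lceil s_h\rceil=N+1$. The integral is then at most $Lh^sb_s(K_h)$ in absolute value. Comparing the two Hölder seminorms on $[-A,A]$ and using Lemma 1(i),

$$b_s(K_h)\le(2A)^{s-s_h}b_{s_h}(K_h)\le(1+o(1))\{b_{s_h}(K)+1/A\}\le b_s(K)+o(1).$$

This proves (8).

By Lemma 4, the variables $h^{-1}K_h((X_i-x_0)/h)S(Y_i)$ are $O(A^2/h)$ and have conditional second moment at most $\tau^2/h$. Since $A^2/(n_2h\nu_h)\lesssim A^6(\ln n)^{-3/2}$, Bernstein's inequality gives (9). □

**Theorem 1.** *Assume H1 or H2, and let $s>0$, $1\le p<\infty$ and $w$ be fixed. Let $\hat r_n^{lin}$ be the projection of $\hat r_h$ onto $[0,\ln n]$, with $h\sim n^{-1/(2s+1)}$. Then*

$$R_n(\hat r_n^{lin};H^s,\mathcal M)\lesssim n^{-a}+n^{-\gamma_q}.$$

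**Remark 1.** *The classical rate $n^{-a}$ thus holds as soon as $q\ge(4s+2)/(s+1)$. For Lipschitz functions, three moments are enough.*

**Proof.** The event $\mathcal G^c$ contributes at most $(\ln n)/n$ to the risk. On $\mathcal G$, Lemma 5 gives $|\beta_h|\lesssim n^{-a}$ and $\{\mathbb E'|\xi_h|^p\}^{1/p}\lesssim\nu_h\lesssim n^{-a}$. Now use (7) and Lemma 3. □

## 4. Nonlinear Kernel Estimator

The bandwidth in Theorem 1 requires knowledge of $s$. To remove it, fix a tuning exponent $\gamma\in(0,1/2]$ and put

$$h_j=\tfrac12n^{2\gamma-1}e^{-\sqrt j},\qquad y_j=\tfrac p2\sqrt j+j^{1/3},\qquad \lambda_j=\nu_{h_j}\big(\sqrt{2y_j}+1\big),\qquad 0\le j\le j_1,$$

where $j_1$ is the last index with $h_j\ge(\ln n)^3/n$. Start from $\hat r_{h_0}$ and project successively onto the intervals

$$[\hat r_{h_j}-\lambda_j,\ \hat r_{h_j}+\lambda_j],\qquad j=1,\dots,j_1,$$

and finally onto $[0,\ln n]$. The result is our nonlinear estimator $\hat r_n^{non}$. It depends on $p$, $\gamma$, $w$ and $\sigma^2$, but not on $s$, $L$, $\theta$, $B$, $M$ or $\mathcal M$.

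For $a<\gamma$ define

$$\psi_n(\gamma)=\omega_sL^{\frac1{2s+1}}\Big(\frac{2p(\gamma-a)\ln n}{nI_*}\Big)^{a}.$$

**Theorem 2.** *Assume H1 or H2, and let $1\le p<\infty$. For all $s,L,\theta>0$ and every nonempty weakly closed $\mathcal M\subseteq\mathcal M_q$,*

$$R_n(\hat r_n^{non};H^s,\mathcal M)\le Cw^{-1}n^{-\gamma_q}+\begin{cases}(1+o(1))\,\psi_n(\gamma),&a<\gamma,\\ Cn^{-\gamma},&a\ge\gamma.\end{cases}\tag{10}$$

*In particular, for $\gamma=\gamma_q$ and fixed $w$, the risk is at most $(1+o(1))\psi_n(\gamma_q)$ if $q>(4s+2)/(s+1)$, and at most $Cn^{-(1-2/q)}$ otherwise.*

**Remark 2.** *If $q\ge4$, take $\gamma=1/2$ and $w=1/\ln n$. The risk is then at most*

$$(1+o(1))\,\omega_sL^{\frac1{2s+1}}\Big(\frac{p\ln n}{(2s+1)nI_*}\Big)^{\frac s{2s+1}}$$

*for every $s>0$. Under H2, $I_*=1/(2\theta^2)$. In contrast with Theorem 2 of [7], there is no factor $(\ln n)^{1-1/p}$, and no bound on $Y_i$ or on $s$ is needed.*

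**Remark 3.** *If $q$ is unknown, the choice $\gamma=1/2$ with fixed $w$ still gives the rate $(\ln n/n)^a+n^{-\gamma_q}$ for all $s>0$ and $q>2$.*

**Proof.** As before, $\mathcal G^c$ is negligible and the last projection does not increase the error. We work on $\mathcal G$. Fix $\varepsilon>0$ and take $K$ and $\eta$ from Lemma 1(i).

We first choose an index $j_*$. If $a\ge\gamma$, put $j_*=0$ and note that $h_0\le n^{-1/(2s+1)}$. If $a<\gamma$, put

$$e_n^2=\frac{2p(\gamma-a)\ln n}{nI_*},\qquad h_*=\eta\,(e_n/L)^{2/(2s+1)},$$

and let $j_*$ be the first index with $h_j\le h_*$. Since $h_{j+1}/h_j\to1$ as $j\to\infty$, in this case

$$h_{j_*}=(1+o(1))h_*,\qquad \sqrt{j_*}=\ln(h_0/h_{j_*})=(2(\gamma-a)+o(1))\ln n.\tag{11}$$

In both cases Lemma 5 applies to every $h_j$ with $j_*\le j\le j_1$.

If $x'$ is the projection of $x$ onto a closed interval $J$, then for every real $z$,

$$|x'-z|\le\max\{|x-z|,\operatorname{dist}(z,J)\}.$$

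After step $j_*$, the current value is within $\lambda_{j_*}$ of $\hat r_{h_{j_*}}$. Applying the last inequality to the later steps and using (7), we obtain

$$|\hat r_n^{non}-r(x_0)|\le|\zeta_n|+E_1+E_2+E_3,$$

where

$$E_1=\max_{j\ge j_*}|\beta_{h_j}|+\lambda_{j_*},\qquad E_2=|\xi_{h_{j_*}}|,\qquad E_3=\max_{j>j_*}(|\xi_{h_j}|-\lambda_j)_+.$$

By Lemma 3, $\zeta_n$ contributes at most $Cw^{-1}n^{-\gamma_q}+o(n^{-a})$ to the risk.

- For $E_1$. If $a\ge\gamma$, then (8) and $\lambda_0=\nu_{h_0}\lesssim n^{-\gamma}$ give $E_1\lesssim n^{-\gamma}$. If $a<\gamma$, then (11) and Lemma 4(i) give $\lambda_{j_*}\le(1+o(1))e_nh_*^{-1/2}$. Together with (8),

$$E_1\le\{\eta^sb_s(K)+\eta^{-1/2}+o(1)\}L^{\frac1{2s+1}}e_n^{2a}\le\{1+\varepsilon/\omega_s+o(1)\}\psi_n(\gamma).$$

- For $E_2$. By (9), $\{\mathbb E'E_2^p\}^{1/p}\lesssim\nu_{h_{j_*}}$. This is $O(n^{-\gamma})$ if $a\ge\gamma$, and $O(\psi_n(\gamma)/\sqrt{\ln n})$ if $a<\gamma$.

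- For $E_3$. We have $y_j\lesssim\ln n$ for $j\le j_1$. Using (9) at the point $y_j+y$,

$$\mathbb P'\big(|\xi_{h_j}|>\lambda_j+\nu_{h_j}(\sqrt{2y}+y)\big)\le2e^{-y_j}e^{-y},\qquad y>0.$$

Hence $\mathbb E'(|\xi_{h_j}|-\lambda_j)_+^p\lesssim\nu_{h_j}^pe^{-y_j}=\nu_{h_0}^pe^{-j^{1/3}}$. Summing over $j$ gives $\{\mathbb E'E_3^p\}^{1/p}\lesssim n^{-\gamma}$, which is $o(\psi_n(\gamma))$ when $a<\gamma$.

Since $\varepsilon$ is arbitrary, (10) follows. For the last assertion, note that $a<\gamma_q$ if and only if $q>(4s+2)/(s+1)$. □

## 5. Lower Bounds

An adaptive constant can only be optimal among estimators that also perform well on smoother functions, as in [2–4]. We impose a weak requirement of this kind.

**Definition 2.** *A sequence of estimators $\hat r_n$ is $\gamma$-adaptive if $R_n(\hat r_n;r,\mu)\le n^{-\gamma+o(1)}$ for each fixed $\mu\in\mathcal M$ and each fixed polynomial $r$ that is positive on $[0,1]$.*

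Polynomials are arbitrarily smooth. So any estimator that attains the rate of Theorem 1 up to factors $n^{o(1)}$ on all local Hölder classes is $\gamma_q$-adaptive. This includes $\hat r_n^{non}$ with $\gamma=\gamma_q$.

**Theorem 3.** *Assume H1 or H2, and let $s>0$ and $1\le p<\infty$.*

*(i) If $a<\gamma\le1/2$, every $\gamma$-adaptive sequence satisfies*

$$\liminf_{n\to\infty}\ R_n(\hat r_n;H^s,\mathcal M)/\psi_n(\gamma)\ge1.$$

*(ii) $\inf_{\hat r}R_n(\hat r;H^s,\mathcal M)\gtrsim n^{-a}$, where the infimum is over all estimators.*

*(iii) Under H1 with $\sigma>0$ and $M>\sigma^q$, $\ \inf_{\hat r}R_n(\hat r;H^s,\mathcal M_q)\gtrsim n^{-(1-2/q)}$. This also holds for $q=2$.*

**Remark 4.** *Part (i) applies when $\mathcal M$ is a single law. Among $\gamma_q$-adaptive estimators, knowing the law of $V_1$ therefore does not improve the constant. Parts (ii) and (iii) show that the rate in Theorem 1 is minimax over $\mathcal M_q$ when $\sigma>0$ and $M>\sigma^q$. The excluded case $M=\sigma^q$ forces $|V_1|=\sigma$. With only a second moment, uniform consistency is impossible.*

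**Proof.** (i) Fix $\mu\in\mathcal M$, $\theta'\in(0,\theta)$, $\alpha\in(1,2]$ and a small $\varepsilon>0$. With $u$ and $\pi$ from Lemma 1(ii), define

$$r_0(x)=\theta'+L\pi(x-x_0),\qquad r_1(x)=r_0(x)+Lh^su\Big(\frac{x-x_0}h\Big).$$

The polynomial $\pi$ is homogeneous of degree $s$, so $[r_1]_s\le L$. Also $\theta'\le r_0\le\theta'+L$ on $[0,1]$, and $u$ is bounded. Hence $r_1\in H^s$ for small $h$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the sample under $(r_0,\mu)$ and $(r_1,\mu)$, and let $\mathcal L=d\mathbb P_1/d\mathbb P_0$. By Lemma 2(i) and dominated convergence, as $h\to0$,

$$\begin{aligned}\ln\mathbb E_0\mathcal L^\alpha&\le n\int_0^1\Big\{\frac{\alpha(\alpha-1)}2I(r_0(x),\mu)+o(1)\Big\}(r_1-r_0)^2(x)\,dx\\&\le(1+o(1))\frac{\alpha(\alpha-1)}2I(\theta',\mu)L^2nh^{2s+1}.\end{aligned}\tag{12}$$

Choose $h$ so that $I(\theta',\mu)L^2nh^{2s+1}=2\alpha^{-2}p(\gamma-a)\ln n$. Then

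$$d_n:=|r_1(x_0)-r_0(x_0)|=|u(0)|\,L^{\frac1{2s+1}}\Big(\frac{2p(\gamma-a)\ln n}{\alpha^2nI(\theta',\mu)}\Big)^a.$$

Let $E=\{|\hat r_n-r_0(x_0)|>\varepsilon d_n\}$. Markov's inequality and $\gamma$-adaptivity give $\mathbb P_0(E)\le n^{-p(\gamma-a)+o(1)}$. By Hölder's inequality and (12),

$$\mathbb P_1(E)^\alpha\le\mathbb P_0(E)^{\alpha-1}\,\mathbb E_0\mathcal L^\alpha\le n^{-(\alpha-1)(1-1/\alpha)p(\gamma-a)+o(1)}\to0.$$

Therefore $R_n(\hat r_n;r_1,\mu)\ge(1-\varepsilon-o(1))d_n$. Let $\varepsilon\downarrow0$, $\alpha\downarrow1$ and $\theta'\uparrow\theta$, and then take the supremum over $\mu\in\mathcal M$.

For (ii) and (iii) we use the two-point bound: if two sample laws are within $1/2$ in total variation, the minimax risk is at least a constant times the distance between their values of $r(x_0)$.

(ii) Take $\pi=0$ and a smooth compactly supported $u$ with $u(0)>0$, $[u]_s\le1$ and $\|u\|_2\le1$. Then $r_0,r_1\in H^s$. For $h=cn^{-1/(2s+1)}$ with small $c$, (12) with $\alpha=2$ gives $\mathbb E_0\mathcal L^2\le2$. The total variation distance is then at most $1/2$, and $r_1(x_0)-r_0(x_0)\sim n^{-a}$.

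(iii) We adapt the rare-outlier construction used for heavy-tailed means (see, e.g., [18]). For $0\le d\le\beta<\sigma^2$, let $\mu_d$ be the convolution of $N(0,\beta-d)$ with the uniform law on $\{\pm\sqrt{\sigma^2-\beta}\}$. Its second moment is $\sigma^2-d$.

Since $M>\sigma^q$, we can fix small $\beta>0$ and $0<c<\min\{\beta,\theta/2\}$ such that $\int|x|^qd\mu_0\le M-c$. By Jensen's inequality the same bound holds for every $\mu_d$. Put

$$\epsilon=\frac1{2n},\qquad b=\Big(\frac c\epsilon\Big)^{1/q},\qquad d=\frac{\epsilon(b^2-\sigma^2)}{1-\epsilon},\qquad \mu^*=(1-\epsilon)\mu_d+\frac\epsilon2(\delta_b+\delta_{-b}).$$

Then $d\sim n^{-(1-2/q)}$, and $d<\min\{\beta,\theta/2\}$ for large $n$. Both $\mu_0$ and $\mu^*$ have second moment $\sigma^2$ and $q$-th absolute moment at most $M$.

Compare $(r\equiv\theta/2,\ \mu_0)$ with $(r\equiv\theta/2+d,\ \mu^*)$. Both functions lie in $H^s$. Because

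$$N(0,\theta/2+d)*\mu_d=N(0,\theta/2)*\mu_0,$$

the laws of one observation are within $\epsilon$ in total variation. The sample laws are thus within $n\epsilon=1/2$, while the values of $r(x_0)$ differ by $d$. □

## 6. Conclusions

For model (1) with uniform design, Gaussian multiplicative noise and independent additive noise of known second moment, the pointwise problem changes character at $q=(4s+2)/(s+1)$. At or below this value, the minimax rate is $n^{-(1-2/q)}$, and adaptation to $s$ costs at most a constant factor. Above it, the best risk of an adaptive estimator is asymptotically $\psi_n(\gamma_q)$, and it is attained without knowing the law of the additive noise.

The results are asymptotic, and the tuning constants were chosen for the proofs and not for small samples. We have not found the exact constant in the first regime. Our argument uses the Gaussian form of the characteristic function of $U_i$ and does not cover other multiplicative laws.
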